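# The Number of Coordination Rounds in Block Angular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider block angular linear programs in which $K$ blocks, each held by its own processor, use nonnegative amounts of $J$ shared resources. We prove that meeting all capacities to within a factor $1+\varepsilon$ takes, in the worst case, on the order of $K/\varepsilon$ rounds of communication, divided by a factor logarithmic in $K$, $1/\varepsilon$ and the number of bits per message. The bound holds for every randomized method, with unlimited local computation. In the hard problems $J$ is polynomial in $K$, $1/\varepsilon$ and that logarithm, and the blocks are too large to be sent whole. For $\varepsilon\le1$, a method that solves only one linear subproblem per round attains the bound up to logarithmic factors.

## 1 Block Angular Optimization

We study the linear program

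$$\text{minimize } cx=\sum_{k=1}^K c_kx_k\quad\text{subject to}\quad x_k\in\mathcal B_k\ \ (k=1,\dots,K),\qquad Dx=\sum_{k=1}^K D_kx_k\le\mathbf 1. \tag{1}$$

Each $\mathcal B_k$ is a polytope, $\mathcal B$ is their product, and $D$ has $J$ rows. We assume throughout that $D_kx_k\ge0$ on $\mathcal B_k$, as in multicommodity flow. A point $x\in\mathcal B$ is *$\varepsilon$-feasible* if $Dx\le(1+\varepsilon)\mathbf 1$.

Decomposition methods work on the blocks simultaneously and then coordinate the results. Schultz and Meyer [18] ran such a method on problems with $K=11$, and used the same 50 iterations while the problem size grew a hundredfold. We ask whether any method can keep its iteration count small as $K$ grows. To include all methods, we restrict only communication.

In a *scheme*, processor $k$ knows $\mathcal B_k$, $c_k$ and $D_k$. The numbers $K$ and $J$ and the tolerances are common knowledge. In each *round*, all processors simultaneously broadcast messages of $S$ bits. A message may be any function of the sender's data, the earlier messages and shared random bits. After the last round, processor $k$ outputs $x_k$. No separate coordinator is needed, since every processor can repeat its calculations. Dobzinski, Nisan and Oren [9] use this model for auctions.

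For linear $c$, an iteration of [18] is one round. Each block reports the effect of its search direction on the cost and the $J$ rows, together with two step bounds. In finite precision the model also includes Dantzig-Wolfe methods with many columns per block, augmented Lagrangian methods, and interior point methods that exchange $J\times J$ Schur complements.

Section 2 proves our main result. For $K\ge2$ and $\varepsilon\le K/24$, every scheme that finds $\varepsilon$-feasible points needs

$$\Omega\!\left(\frac{K}{\varepsilon\,\log(SK+SK/\varepsilon)}\right)-1$$

rounds on some problem with sufficiently many rows and sufficiently large blocks. Section 3 shows that, for $\varepsilon\le1$, it suffices to use $K/\varepsilon$ rounds times a squared logarithm, with a single processor working in each round. With messages of polynomial length, simultaneous work on the blocks therefore saves only a polylogarithmic factor in the worst case.

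Grigoriadis and Khachiyan [11] gave a method with about $K/\varepsilon^2$ rounds. The same number of single block solutions is enough when the blocks are visited cyclically (see Radzik [17] for concurrent flows, and Kolmogorov [15] for extensions and history). Chen, Graur and Sidford [7], building on Sherman [19], reduced this to $K/\varepsilon$ convex subproblems times a subpolynomial factor. They asked whether that factor can be made polylogarithmic. Section 3 does this for linear costs.

The closest lower bounds restrict what a block may be asked. Grigoriadis and Khachiyan [12] treat price-directive methods at fixed accuracy. Klein and Young [14] prove an $\varepsilon^{-2}$ bound for Dantzig-Wolfe methods, which the subproblems of [7] evade. Arjevani and Shamir [2] bound the rounds of distributed convex optimization under restrictions on the local operations. For unrestricted messages, the round bounds of Alon *et al* [1] and Assadi [4] for matchings and auctions are at most logarithmic.

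## 2 A Lower Bound for Every Scheme

Section 2.1 constructs two random problems, one feasible and the other far from feasible. Section 2.2 shows that a scheme with few rounds behaves almost identically on them. Section 2.3 draws the conclusions.

In the construction each block must choose a path, and at every step it sees two arcs that look alike. Along a hidden correct path, the wrong arc is the one whose resources are also wanted by the other blocks. Those resources have only about $\varepsilon$ spare capacity, so about $K/\varepsilon$ steps are needed to absorb everyone's wrong turns. The idea descends from pointer chasing (see Nisan and Wigderson [16]). Pointers hidden in the intersection of two inputs were used by Assadi, Chen and Khanna [5].

### 2.1 Hiding a Feasible Point

Fix $K\ge2$, $0<\varepsilon\le K/24$, and a positive integer $h$ to be chosen later. Put

$$w:=2^h,\qquad L:=\left\lceil\frac{K-1}{3\varepsilon}\right\rceil-2,\qquad (n,q):=\begin{cases}(\lceil 2h/\varepsilon\rceil,\ \lceil 6K/\varepsilon\rceil)&\text{if }\varepsilon<1\\ (1,\ K)&\text{if }\varepsilon\ge1.\end{cases}$$

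Then

$$L\ge \frac{K}{12\varepsilon}\ge2\qquad\text{and}\qquad 3\varepsilon(L+1)<K-1. \tag{2}$$

The rows of $D$ are the triples $(t,i,a)$ with *level* $t\in\{1,\dots,L\}$, position $i\in\{1,\dots,n\}$ and *symbol* $a\in\{1,\dots,q\}$. Thus $J=Lnq$.

All blocks have the same network. Its nodes are a sink and the pairs $(t,s)$ with $0\le t\le L$ and $s\in\{0,1\}^h$. Two arcs of level $t$ leave $(t-1,s)$. *Move* 0 leads to $(t,s)$, and move 1 leads to $(t,s')$, where $s'$ is $s$ with bit number $t \bmod h$ flipped. Every node $(L,s)$ has an arc to the sink. We let $\mathcal B_k$ be the set of unit flows from $(0,\mathbf 0)$ to the sink.

We need two properties of this network. First, $h$ consecutive uniformly random moves produce a uniformly random $s$. Second, one sequence of moves applied to all $w$ nodes $(t,s)$ with a given $t$ produces $w$ node-disjoint paths.

In each block, an arc of level $t$ carries a *label*, which is a set of rows of level $t$. Its column of $D_k$ is the indicator vector of that set. Arcs into the sink have zero columns. The private data of processor $k$ is its collection of labels, denoted $X_k$.

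On each level we define a distribution $\nu_k$ of ordered pairs of labels.

- For $k<K$, choose two distinct symbols uniformly at each position, independently over positions. The first symbols form the first label, and the second symbols form the second.
- For $k=K$, the two labels are independent. Each omits $K-1$ uniformly chosen distinct symbols at every position, independently over positions, and contains all other rows of the level.

Each $\nu_k$ is unchanged when the two labels are exchanged.

We next draw a *planted pair* $Z_{t,k}$ for every level and block. Choose independent uniformly random injections $\sigma_{t,i}:\{0,\dots,K-1\}\to\{1,\dots,q\}$, and let

$$G_{t,k}:=\{(t,i,\sigma_{t,i}(k))\mid 1\le i\le n\}.$$

In the *open* problem, $Z_{t,k}:=(G_{t,k},G_{t,0})$ for $k<K$. The first label of $Z_{t,K}$ consists of the rows of level $t$ outside $G_{t,1}\cup\dots\cup G_{t,K-1}$. Its second label is drawn independently, as in $\nu_K$.

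The *blocked* problem differs only on level $L$. There $Z_{L,k}:=(G_{L,1},G_{L,0})$ for all $k<K$, and $Z_{L,K}$ is drawn independently from $\nu_K$.

In both problems the vectors $Z_t:=(Z_{t,1},\dots,Z_{t,K})$ are independent over $t$, and $Z_{t,k}$ has distribution $\nu_k$. We write $Z$ for the whole array, and use subscripts such as $\le t$ to select levels.

Finally, each block independently draws a uniform sequence of moves $e_k\in\{0,1\}^L$, which defines its *planted path*. On level $t$, the arc of this path receives the first label of $Z_{t,k}$. The other arc from the same node receives the second. All remaining nodes receive independent pairs from $\nu_k$ for their two arcs.

Both problems have the following properties. The second follows from the distribution of $Z_{t,k}$ and the symmetry of $\nu_k$.

**(A)** Given $Z$, the inputs $X_1,\dots,X_K$ are independent.

**(B)** Given $Z_{\le t}$, all of $e_k$, and the labels of block $k$ on levels $\le t$, the label pairs of block $k$ on levels $>t$ are independent with distribution $\nu_k$.

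LEMMA 1. *The open problem is always feasible. With probability at least $1-2(L+1)/w$, the blocked problem has no $2\varepsilon$-feasible point.*

Proof: In the open problem, send each flow along its planted path. On every level the $K$ labels used partition the rows, so $Dx=\mathbf 1$.

In the blocked problem, call the $L+1$ sets $G_{1,0},\dots,G_{L,0},G_{L,1}$ *traps*. For $y\in\mathbb R^J$ define

$$\Lambda(y):=\sum_{\text{traps }G}\ \frac1n\sum_{j\in G}y_j .$$

Consider a path from source to sink in a block $k<K$. If it first leaves the planted path on level $t$, it uses all rows of $G_{t,0}$. If it never leaves, it uses all rows of $G_{L,1}$. Every flow is a convex combination of paths, so $\Lambda(D_kx_k)\ge1$ on $\mathcal B_k$.

We claim that, with the stated probability,

$$\Lambda(D_Kx_K)\ge(L+1)(1-\varepsilon)\qquad\text{on }\mathcal B_K. \tag{3}$$

This is trivial if $\varepsilon\ge1$, so let $\varepsilon<1$ and condition on $e_K$. Fix a trap and an arc of block $K$ on the same level. A planted arc on a level $t<L$ contains the whole trap. Every other arc has a label independent of the trap, so the number of trap rows it omits is binomial with mean $n(K-1)/q\le\varepsilon n/6$. By the Chernoff bound, this number reaches $\varepsilon n$ with probability at most

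$$(e/6)^{\varepsilon n}\le2^{-\varepsilon n}\le w^{-2}.$$

There are $2w(L+1)$ choices of trap and arc, and every path uses one arc on each level. This proves the claim.

When (3) holds, a $2\varepsilon$-feasible point would satisfy

$$K-1+(L+1)(1-\varepsilon)\le\Lambda(Dx)\le(L+1)(1+2\varepsilon),$$

which contradicts (2). ∎

### 2.2 What a Round Can Reveal

We now show that a round exposes essentially only $h$ further levels of $Z$. The inputs are strongly correlated and the rounds are numerous, so errors must add from round to round instead of multiplying. We arrange this by studying one true processor among simulated ones.

The *transcript* of a scheme is the list of all its messages. We write $\operatorname{TV}$ for total variation distance and $I$ for mutual information in bits. We use the chain rule, and Pinsker's inequality in the weak form that $\operatorname{TV}^2$ is at most the relative entropy (see Cover and Thomas [8]).

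LEMMA 2. *Suppose a deterministic scheme with $S$-bit messages runs for $R$ rounds, where $Rh<L$. Then the distributions of its transcript on the open and blocked problems are within total variation distance*

$$2KR(R+1)\sqrt{RS/w}.$$

Proof: Fix either of the two problems. For a partial transcript $\pi$, let $\mathcal X_k(\pi)$ be the set of inputs on which processor $k$ would send its messages in $\pi$, given the preceding messages in $\pi$. The transcript begins with $\pi$ exactly when $X_k\in\mathcal X_k(\pi)$ for every $k$.

Let $\pi$ cover the first $r-1$ rounds. We define two distributions for the next message of processor $k$. The *true* distribution draws $X_k$ conditionally on

$$Z\quad\text{and}\quad X_k\in\mathcal X_k(\pi),$$

and returns the message that this input sends after $\pi$. The *simulated* distribution does the same conditionally on

$$Z_{\le rh}\quad\text{and}\quad X_k\in\mathcal X_k(\pi).$$

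If a conditioning event has probability zero, the zero string is returned. Let $d_{k,r}(Z,\pi)\in[0,1]$ be the total variation distance between these two distributions.

Consider processes that first draw $Z$ and then generate a transcript, with the messages of each round drawn independently. In $\mathbf P$ all processors use the true distributions. By (A), this is the actual law of $Z$ and the transcript. In $\mathbf Q$ all use the simulated distributions. In $\mathbf Q_k$ processor $k$ is true and the others are simulated.

We first prove that

$$\mathbb E_{\mathbf Q_k}\,d_{k,r}\le\beta:=\sqrt{RS/w}. \tag{4}$$

Fix $k$ and $r$, write $X=X_k$ and $e=e_k$, and put $a:=(r-1)h$ and $b:=rh$. Draw $(Z,X,e)$ as in section 2.1, and draw an independent seed $\omega$ for the simulated processors. Let processor $k$ run the scheme on $X$, and let $M=(M_1,\dots,M_r)$ be its messages. The simulated messages before round $r$ use only $Z_{\le a}$, $\omega$ and earlier messages. Therefore

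$$M\text{ is a function of }(X,Z_{\le a},\omega). \tag{5}$$

Given either $(Z,\omega)$ or $(Z_{\le b},\omega)$, observing the first $r-1$ rounds $\pi$ imposes exactly the condition $X\in\mathcal X_k(\pi)$. In the first case $M_r$ has the true distribution, so this experiment realizes $\mathbf Q_k$. In the second case $M_r$ has the simulated distribution. Moreover, given $(Z_{\le b},\omega)$, the partial transcript $\pi$ and $(M_1,\dots,M_{r-1})$ determine each other. Pinsker's inequality and the chain rule now give

$$\mathbb E_{\mathbf Q_k}d_{k,r}^2\le I(M_r;Z_{>b}\mid Z_{\le b},\omega,M_1,\dots,M_{r-1})\le I(M;Z_{>b}\mid Z_{\le b},\omega).$$

Let $H:=(Z_{\le b},\omega,e,X_{\le b})$. Since $Z_{>b}$ is independent of $H$, the right side is at most

$$I(M,H;Z_{>b})=I(M;Z_{>b}\mid H).$$

For $s\in\{0,1\}^h$, let $Y_s$ list the label pairs met by starting at $(b,s)$ and making the moves $e_{>b}$. These $w$ paths are node-disjoint, and together they meet all label pairs above level $b$. By (B), the $Y_s$ are independent, identically distributed, and jointly independent of $H$.

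Let $(b,s^*)$ be the node on the planted path. Given $H$, the list $Y_{s^*}$ is a function of $Z_{>b}$, while the other lists are jointly independent of $Z_{>b}$. Thus $M$ depends on $Z_{>b}$ only through $Y_{s^*}$, and

$$I(M;Z_{>b}\mid H)=I(M;Y_{s^*}\mid H).$$

Now consider the following part of $H$:

$$C:=(Z_{\le a},\ \omega,\ e_{\le a},\ e_{>b},\ X_{\le b}).$$

By (5), $M$ is a function of $C$ and the lists $Y_s$. For a fixed value of $H$, the mutual information between $M$ and $Y_s$ is therefore a number $g(C,s)$ that depends on $H$ only through $C$. Since the lists are independent and $M$ has $rS$ bits,

$$\sum_s g(C,s)\le rS .$$

By (B) with $t=a$, the moves on levels $a+1,\dots,b$ are independent of $C$. Hence $s^*$ is uniform given $C$, and

$$I(M;Y_{s^*}\mid H)=\mathbb E\,g(C,s^*)\le rS/w.$$

Jensen's inequality gives (4).

It remains to compare the processes. Two sequential processes may be coupled until their first disagreement. Their distance is then at most the sum of the expected distances between their steps, where the expectations may be taken under either process. Taking them under $\mathbf Q_k$ gives $\operatorname{TV}(\mathbf Q,\mathbf Q_k)\le R\beta$. Since $0\le d_{k,r}\le1$, it follows that $\mathbb E_{\mathbf Q}\,d_{k,r}\le(R+1)\beta$. Taking them under $\mathbf Q$ then gives

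$$\operatorname{TV}(\mathbf P,\mathbf Q)\le KR(R+1)\beta .$$

The transcript under $\mathbf Q$ is determined in law by the distribution of $Z_{\le Rh}$ and by the distribution of each single $X_k$ given $Z_{\le rh}$, for $r\le R$. By (B) and $Rh<L$, these are the same in the open and blocked problems. The triangle inequality finishes the proof. ∎

### 2.3 The Number of Rounds

THEOREM 3. *Let $K\ge2$ and $S\ge1$ be integers, and let $0<\varepsilon\le K/24$. There are an integer $h=O(\log(SK+SK/\varepsilon))$ and a finite family of problems (1) with $c=0$ such that:*

*(i) each $\mathcal B_k$ is the set of unit flows in an acyclic network with at most $S(K+K/\varepsilon)^{O(1)}$ arcs, and $D$ is a 0-1 matrix;*

*(ii) $J=O(K^2h/\varepsilon^3)$ if $\varepsilon<1$, and $J\le K^2/\varepsilon$ if $\varepsilon\ge1$;*

*(iii) if a scheme with $S$-bit messages and $R$ rounds finds an $\varepsilon$-feasible point with probability at least $2/3$ on every feasible member of the family, then*

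$$R\ \ge\ \frac{K}{12\,\varepsilon h}-1 .$$

*The same bound holds for a scheme whose transcript only decides, with probability at least $2/3$, between feasible members and members with no $\varepsilon$-feasible point.*

Proof: Put $S':=S+1+J\lceil\log_2(K/\varepsilon+1)\rceil$, and let $h$ be the least positive integer with

$$w=2^h\ge64K^2L^5S'. \tag{6}$$

The right side is at most $(S+h)(K+K/\varepsilon)^{O(1)}$. This gives the stated bounds on $h$ and on the number of arcs, and (ii) follows from $J=Lnq$. The family consists of all possible open and blocked problems.

A scheme that finds points can be turned into one that decides, using one more round and $S'$-bit messages. Each processor reports whether its output lies in $\mathcal B_k$. If so, it also reports $D_kx_k\in[0,1]^J$, rounded down to multiples of $\varepsilon/K$. Accept if all outputs lie in their blocks and the reported vectors sum to at most $(1+\varepsilon)\mathbf 1$. Every $\varepsilon$-feasible output is accepted, and every accepted output is $2\varepsilon$-feasible.

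In either case of the theorem we now have a test with $R'\le R+1$ rounds. By lemma 1 and (6), it accepts the open problem with probability at least $2/3$, and the blocked problem with probability at most $1/3+1/100$.

Suppose $R'h<L$, so that $R'+1\le L$. Apply lemma 2 for each value of the random bits and average. The two acceptance probabilities differ by at most

$$2KL^{5/2}\sqrt{S'/w}\le1/4,$$

a contradiction. Hence $R+1\ge L/h$, and (2) gives (iii). ∎

Since $J$ grows at most logarithmically with $S$, the theorem allows messages as long as any fixed power of $J$. Some relation between message length and block size is necessary, because blocks that fit into a message can be assembled in one round.

The theorem also concerns exact feasibility. Raising the capacities to $1+\varepsilon$ gives problems with slack $\varepsilon$ in every coupling row, on which finding any feasible point takes the stated number of rounds. This applies to the feasibility phase of [18]. At the other extreme, take $\varepsilon=1$ and $K\ge24$. Merely coming within a factor of two of the capacities then requires at least $\sqrt J/(12h)-1$ rounds.

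The rows in theorem 3 bundle many arcs, and $D$ is private. Both features can be removed by giving each processor two commodities. The device is in the spirit of Itai [13]. As in [18], each commodity has its own set of usable arcs.

COROLLARY 4. *Parts (ii) and (iii) of theorem 3 also hold for a family of multicommodity flow problems with two commodities per processor. The coupling rows are the capacities of $J$ publicly known arcs shared among processors. Arcs used by only one processor belong to its block, so their capacities must hold exactly.*

Proof: The first commodity of processor $k$ is the unit flow $x_k$. Replace each labelled arc $f$ by a path containing one *piece* $(f,j)$, of joint capacity one, for each row $j$ in its label. Separate the pieces by arcs open only to the first commodity.

The second commodity has one unit of supply for each piece $(f,j)$. This unit can reach its sink either across that piece or across the shared arc $j$. The flow of the second commodity on arc $j$ is therefore at least $(D_kx_k)_j$, and equality can be attained for all $j$ at once.

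The transformation preserves feasibility. The first commodities of an $\varepsilon$-feasible flow form an $\varepsilon$-feasible point of the original problem. Each processor can make the transformation alone, and its network grows by a factor $O(J)$. ∎

## 3 Solving One Block at a Time

We assume in this section that (1) is feasible with optimal value $c^*$, and that $0<\varepsilon\le1$. We are given an objective tolerance $\delta>0$ and a bound $\Delta\ge c^*-\min_{\mathcal B}cx$. Section 3.1 describes the subproblems, and section 3.2 shows how to coordinate them. The parameters are

$$\lambda:=\ln\frac{4JK(1+\Delta/\delta)}{\varepsilon},\qquad \gamma:=\frac{\varepsilon}{256\lambda},\qquad \kappa:=\frac1{400\lambda},\qquad T:=\left\lceil\frac{1200\lambda^2}{\varepsilon}\right\rceil .$$

Since $\lambda\ge\ln4$, they satisfy

$$\ln(1/\gamma)\le6\lambda\qquad\text{and}\qquad4\gamma T+2\lambda\le\frac1{8\kappa}. \tag{7}$$

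The method combines familiar ingredients. Proximal terms weighted by row appear in [19] and [7], and piecewise linear substitutes for such terms in Bienstock and Iyengar [6]. We also use the exponential charge of Aspnes *et al* [3] and the multiplicative update of Freund and Schapire [10].

### 3.1 Subproblems

Add a slack block with $\mathcal B_0=[0,1]^J$, $c_0=0$ and $D_0$ the identity. Every processor can solve it without communication. Fix an optimal point $x^*$, completed by its slacks, and put $y_k^*:=D_kx_k^*$. Then $y_k^*\ge0$ and $\sum_{k=0}^Ky^*_k=\mathbf 1$.

Let $p:=\lceil\log_2(1/\gamma)\rceil$. Define an even convex function $\psi$ by $\psi(0)=0$ and

$$\psi'(u):=\begin{cases}0&\text{if }0<u<2^{-p}\\ 2^{-i}&\text{if }2^{-i}<u<2^{1-i},\quad i=1,\dots,p\\ 1&\text{if }u>1.\end{cases}$$

Any $\mu\in\partial\psi(u)$ has $\mu u\ge0$ and $|\mu|\le\min\{|u|,1\}$. If $|u|>\gamma$, then also $2|\mu|\ge\min\{|u|,1\}$. For $y\ge0$, $z>0$ and $\mu\in\partial\psi(y/z-1)$, it follows that

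$$z\mu^2\le\mu(y-z)\qquad\text{and}\qquad\frac{(y-z)^2}{y+z}\le2\mu(y-z)+\gamma(y+z). \tag{8}$$

For the second inequality, note that its left side is at most $|y-z|\min\{|y/z-1|,1\}$.

We suppress the row index when discussing one row. Each row keeps a weight $a>0$, a price $\pi$, and positive shares $z_0,\dots,z_K$ with sum one. A *sweep* visits the blocks in the order $0,\dots,K$, and block $k$ reports a usage $y_k$. Put

$$v_k:=y_0+\dots+y_k,\qquad v_{-1}:=0,\qquad v:=v_K,\qquad \sigma_k:=\gamma e^{v_{k-1}/4}.$$

The row charges block $k$ the amount

$$\phi(y):=a\,\big[(\pi+\sigma_k)y+z_k\psi(y/z_k-1)\big],$$

and the block solves

$$\text{minimize } c_kx_k+\sum_j\phi_j\big((D_kx_k)_j\big)\quad\text{subject to}\quad x_k\in\mathcal B_k,\ \ D_kx_k\le\mathbf 1. \tag{9}$$

This is a linear program with $O(\log(\lambda/\varepsilon))$ segments per row. If the block is one commodity and the rows are arc capacities, it is a minimum cost flow problem with parallel arcs.

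Let $\hat y_k$ be the usage of a row at the solution. The optimality conditions give a slope $\hat\mu_k\in\partial\psi(\hat y_k/z_k-1)$ for each row, such that the solution also minimizes the corresponding linearization of (9). Comparing with $x_k^*$ and summing over the sweep gives

$$\sum_ja_jr_j\le c^*-cx,\qquad\text{where}\quad r:=\sum_{k=0}^K(\pi+\sigma_k+\hat\mu_k)(\hat y_k-y_k^*). \tag{10}$$

Let $\zeta$ be the largest power of two not exceeding $\gamma/(8(K+1)(T+3))$. For each row the block broadcasts $y_k\in[0,1]$ and $\mu_k\in[-1,1]$, obtained by rounding $\hat y_k$ and $\hat\mu_k$ up to multiples of $\zeta$. Its message has $O(J\lambda)$ bits.

### 3.2 Coordination

The method is given in figure 1. The resets of a row divide the sweeps into *epochs* for that row. An epoch ending in a reset is *complete*. The last epoch is incomplete and may be empty.

> START
>
> For every row set $a\leftarrow a^0:=8\kappa T\delta/J$, $\ \pi\leftarrow0$, and all $z_k\leftarrow1/(K+1)$
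>
> SWEEP (performed $T$ times)
>
> For $k=0,\dots,K$, solve (9) and report $y_k$ and $\mu_k$
>
> For every row set $\pi\leftarrow\pi+\kappa(v-1)$ and $z_k\leftarrow z_ke^{\mu_k/2}\big/\sum_iz_ie^{\mu_i/2}$
>
> For every row with $\pi\ge1$, reset $a\leftarrow2a$, $\ \pi\leftarrow0$, and all $z_k\leftarrow1/(K+1)$
>
> FINISH
>
> Each block outputs the average $\bar x_k$ of its $T$ solutions

Figure 1: The cyclic method.

LEMMA 5. *Fix a row and an epoch, and let $\bar\pi$ be the price at the end of the epoch, before any reset. With sums taken over the sweeps of the epoch,*

$$\sum r\ \ge\ \frac{\bar\pi^2}{2\kappa}+\gamma\sum e^{v/4}-\frac1{8\kappa}.$$

Proof: For one sweep put $M:=\gamma+\sum_k\mu_k(y_k-z_k)$. The function $(y-z)^2/(y+z)$ is 3-Lipschitz in $y\ge0$. Hence rounding adds an error of at most $8\zeta$ to each inequality in (8), and $8(K+1)\zeta\le\gamma$. Summing over $k$, and applying Cauchy-Schwarz to $v-1=\sum_k(y_k-z_k)$, we obtain

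$$0\le\sum_kz_k\mu_k^2\le M,\qquad(v-1)^2\le(v+1)\big(2M+\gamma(v+1)\big). \tag{11}$$

Rounding changes term $k$ of $r$ by at most $(|\pi|+\sigma_k+2)\zeta$. Since $|\pi|\le T$ and $\sigma_k\le e^{v/4}$, the total change is at most $\gamma e^{v/4}/2$. Therefore

$$r\ge\pi(v-1)+\sum_k\sigma_k(y_k-y_k^*)+\sum_k\mu_k(z_k-y_k^*)+M-\gamma-\frac\gamma2e^{v/4}. \tag{12}$$

We estimate the first three terms in turn.

The price update gives

$$\sum\pi(v-1)=\frac{\bar\pi^2}{2\kappa}-\frac\kappa2\sum(v-1)^2,$$

and in each sweep

$$\frac\kappa2(v-1)^2\le\frac M2+\frac\gamma2e^{v/4}.$$

Indeed, if $v+1\le100\lambda$, this follows from (11) and $(v+1)/4\le e^{v/4}$. Otherwise $v\ge99\lambda$, and (7) gives $\gamma e^{v/4}\ge e^{v/8}\ge v^2/128\ge\kappa(v-1)^2$.

For the second term, use $e^{y/4}-1\le y/3$ on $[0,1]$. It gives $\sigma_ky_k\ge3\gamma(e^{v_k/4}-e^{v_{k-1}/4})$, while $\sum_k\sigma_ky_k^*\le\gamma e^{v/4}$. Thus

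$$\sum_k\sigma_k(y_k-y_k^*)\ge\gamma(2e^{v/4}-3).$$

For the third term, consider the relative entropy $\sum_ky_k^*\ln(y_k^*/z_k)$. It is nonnegative, and it begins the epoch at no more than $\ln(K+1)\le\lambda$. By $e^t\le1+t+t^2$ for $|t|\le1$ and by (11), one sweep increases it by at most

$$\frac12\sum_k\mu_k(z_k-y_k^*)+\frac M4 .$$

The third terms therefore sum over the epoch to at least $-2\lambda-\frac12\sum M$.

Substitute these estimates into the sum of (12). The terms in $M$ cancel, leaving

$$\sum r\ge\frac{\bar\pi^2}{2\kappa}+\gamma\sum e^{v/4}-4\gamma T-2\lambda .$$

The result follows from (7). ∎

THEOREM 6. *Suppose (1) is feasible, $D_kx_k\ge0$ on each $\mathcal B_k$, and $0<\varepsilon\le1$. The cyclic method produces an $\varepsilon$-feasible point $\bar x$ with $c\bar x\le c^*+\delta$. It is deterministic and uses $KT=O(K\lambda^2/\varepsilon)$ rounds. In each round one processor solves one problem (9) and broadcasts $O(J\lambda)$ bits.*

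Proof: Suppose a row has $m$ complete epochs. Their weights are $a^0,2a^0,\dots,2^{m-1}a^0$, and each has $\bar\pi\ge1$. The last epoch has weight $2^ma^0$. By lemma 5, summing over all sweeps,

$$\sum ar\ge\frac{a^0}{8\kappa}\big(3(2^m-1)-2^m\big)+a^0\gamma\sum e^{v/4}.$$

Sum over the rows, and use (10) and the value of $a^0$. This gives

$$\sum_{\text{rows}}\Big(2^{m+1}-2+8\kappa\gamma\sum e^{v/4}\Big)\le J+\frac J\delta(c^*-c\bar x)\le\frac{e^\lambda}4. \tag{13}$$

Every summand on the left is nonnegative, so $c\bar x\le c^*+\delta$.

For each row, (13) gives $2^{m+1}\le e^\lambda$, so the row has at most $3\lambda/2$ epochs. In every sweep, (13) and (7) give

$$e^{v/4}\le50\lambda e^\lambda/\gamma\le e^\lambda/\gamma^2\le e^{13\lambda}.$$

Thus $\kappa v\le1$, and every epoch has $\bar\pi\le2$. The sum of $v-1$ over an epoch is $\bar\pi/\kappa$, so over all sweeps

$$\sum(v-1)\le3\lambda/\kappa=1200\lambda^2\le\varepsilon T .$$

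The true load of the row in a sweep is at most $v$, because usages are rounded up and slacks are nonnegative. Averaging gives $D\bar x\le(1+\varepsilon)\mathbf 1$. ∎

## 4 Summary and Conclusions

For block angular linear programs with nonnegative resource usage, we have determined how the worst-case number of coordination rounds depends on $K$ and $\varepsilon$, up to logarithmic factors. Suppose $\varepsilon\le\min\{1,K/24\}$ and the message length is polynomial in $K/\varepsilon$. On the problems of theorem 3, every scheme needs $\Omega(K/(\varepsilon\log(K/\varepsilon)))-1$ rounds, whatever its subproblems and its coordinator. The cyclic method solves the feasible ones with $O(K\log^2(K/\varepsilon)/\varepsilon)$ linear subproblems in all. Small iteration counts for large $K$ must therefore rest on more than block angular form, such as few coupling rows or few blocks competing for each resource.

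The lower bound counts bits, so it does not apply to the exchange of exact real numbers. It uses as many rows as stated in theorem 3, and we have not determined the number of rounds for smaller $J$. For ordinary multicommodity flow it places two commodities on each processor. The case of one commodity per processor, with messages long enough to list the flow on every shared arc, remains open.
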